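\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Reg}{\operatorname{Reg}}

\begin{document}

\title{Active Anomaly Detection with Switching Cost\\ When the Required Confidence Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The search for anomalous processes among $M$ processes is studied, with a cost $c$ per observation, a cost $s$ per switching and a unit loss for an error. The known asymptotically optimal policies with bounded switching use $c$ to decide when to leave a process. We ask what is lost if only the stopping rule may know $c$, and we determine the loss. First, we find the exact law by which extra observations are exchanged for switchings when one selection rule serves a range of confidence levels. Second, we find the resulting increase of the Bayesian risk. For one anomaly, in the case where the normal processes should be eliminated, it is asymptotic to $2(M-2)\sqrt{sc\log(1/c)/D(f\|g)}$, where $f$ and $g$ are the normal and anomalous distributions. If $\log(1/c)$ is known up to a factor $b$, this is multiplied by $\sin\theta$, where $4\theta\tan\theta=\log b$. Third, we find the full tradeoff between sample size and switchings when the latter are of order $\log\log(1/c)$. The lower bounds hold for all adaptive randomized rules, one family of policies attains them, and any known number of anomalies is allowed.
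\end{abstract}

\begin{IEEEkeywords}
Active hypothesis testing, anomaly detection, switching cost, anytime selection rule.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{onsider} a decision maker who probes one of $M$ processes at a time in order to locate an anomalous one. The operating costs of taking an observation and of moving the sensor are usually known. The loss caused by a wrong declaration often is not. It may be assessed only while the search is under way, or it may differ among users who read the same data. The probes must then be chosen without knowing how much evidence will be demanded.

Without switching cost, this does not affect asymptotic optimality. Let $c$ be the ratio of the observation cost to the loss. In Chernoff's test \cite{Chernoff} and in the DGF policy of Cohen and Zhao \cite{CZ}, $c$ enters only the stopping rule. We call a selection rule that does not depend on $c$ an \emph{anytime} rule. When several processes have to be examined, these rules keep their evidence balanced by switching at a constant rate. The Sluggish policy of Vaidhiyan and Sundaresan \cite{VS} lowers the rate but keeps it positive.

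Qin, Chen, Feng, Zhao, Yang and Hu \cite{DBS} proposed the Deterministic Bounded Switching (DBS) policy, which has a bounded expected number of switchings and is asymptotically optimal when $s=o(-c\log c)$. In their Case I it confirms the anomalous process. In their Case II it eliminates the normal processes one after another, and leaves each when its log-likelihood ratio falls below $\log c$. Thus $c$ has moved into the selection rule. The same is true of the CCS policy of Lambez and Cohen \cite{LC}, which obtains bounded switching with several anomalies and several probes. See also \cite{TF} for several anomalies without switching cost, and \cite{URH} for switching cost with an unlimited supply of processes.

This raises a question that, to our knowledge, has not been asked: \emph{must the selection rule know $c$ in order to switch rarely, and what exactly is that knowledge worth?} We show that it must, unless the cheapest way to finish involves a single process. Write $v=\log(1/c)$.
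\begin{itemize}
\item Theorem~\ref{th1} gives the exchange law. Informally, a rule that uses $w(v)$ extra observations at each level $v$ must make $A\int dv/w(v)$ switchings, for an explicit constant $A$, and this many suffice.
\item Theorem~\ref{th2} gives the price in Bayesian risk, with its exact constant, both when $v$ is unknown and when it is known up to any given factor.
\item Theorem~\ref{th3} gives all pairs $(\kappa,r)$ for which an anytime rule can manage with $\kappa\log v$ switchings and $rv$ observations. As a consequence, the condition $s=o(cv)$ of \cite{DBS} becomes $s=o(cv/\log v)$ for anytime rules.
\end{itemize}

The closest earlier work outside hypothesis testing concerns noiseless scheduling and search. Angelopoulos \cite[Sec.~6.1]{Ang} used geometric round-robin schedules to trade the number of preemptions against a worst-case performance ratio under an unknown interruption time. This is a noiseless precursor of Theorem~\ref{th3}. We borrow the random shift of a grid from randomized ray search \cite{KRT}. Ray search has also been studied with a cost per turn \cite{DFG} and with a bounded range \cite{LS}, where a correction of inverse squared logarithmic order appears, as it does below. The balance between a fixed charge and an overshoot is familiar from inspection scheduling \cite{Keller}. Finally, terms of order $\sqrt v$ arise in sequential design from fluctuations of the likelihood ratios \cite{Keener,PC}. Ours has a different origin, since it disappears when $c$ is known.

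Sec.~\ref{model} formulates the problem and Sec.~\ref{policy} introduces the Sweep policy. Sec.~\ref{analysis} states the results and compares them with earlier policies. Sec.~\ref{numerical} evaluates the formulas, and Sec.~\ref{conclusion} concludes. The proofs are in the Appendix.

\section{System Model and Problem Formulation}
\label{model}

\subsection{System Model}
Exactly $\ell$ of the $M$ processes are anomalous, where $1\le\ell\le M-1$ is known. The model of \cite{DBS} is $\ell=1$. Each set $H$ of $\ell$ processes is the anomalous set with prior probability $\pi_H>0$. Observations are independent, with density $g$ for an anomalous process and $f$ for a normal one. We assume that the two distributions are distinct and mutually absolutely continuous, and that $\log(g/f)$ has a finite second moment under both. We write $P_H$ for the law given $H$, and $P$, $E$ for probability and expectation averaged over the prior.

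A \emph{selection rule} $\phi$ specifies for every $t\ge1$ the process $\phi(t)$ to be probed, as a function of the earlier observations and of an independent random seed. Let $N(t)$ be the number of switchings among the first $t$ probes. A \emph{test} for $\phi$ consists of an almost surely finite stopping time $\tau$ and a decision $\delta$. Its error probability is $P_e=P(\delta\ne H)$.

We call it a \emph{level-$v$ test} if $P_e\le v^2e^{-v}$. The factor $v^2$ only strengthens our lower bounds. All tests that we construct have $P_e\le e^{-v}$.

\subsection{Objective}
The Bayesian risk is $P_e+cE\tau+sEN(\tau)$. If a switching also takes a time step, its delay is included in $s$. Let $R_\phi(c,s)$ be the infimum of the risk over all tests for $\phi$, and let $R^*(c,s)=\inf_\phi R_\phi(c,s)$. Put
\[
v=\log(1/c),\qquad \rho=s/c .
\]
The ratio $\rho$ compares two operating costs and may be used by the selection rule. The level $v$ depends on the loss. The \emph{regret} of $\phi$, in units of observations, is
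\begin{equation}
\Reg_\phi(v,\rho)=\frac{R_\phi(c,\rho c)-R^*(c,\rho c)}{c},\qquad c=e^{-v}.
\end{equation}
We seek one rule with small regret for all $v$ in an interval $[L,bL]$, or for all large $v$.

\subsection{Statistics}
Let $S_j(t)$ be the sum of $\log(g/f)$ over the observations of process $j$ up to time $t$. Anomalous processes are said to have \emph{type} 1 and normal processes type 0. The number of processes of each type, and the number of observations per unit of evidence, are
\[
n_1=\ell,\quad \beta_1=\frac1{D(g\|f)},\qquad n_0=M-\ell,\quad \beta_0=\frac1{D(f\|g)},
\]
where $D$ is the Kullback--Leibler divergence. Define
\begin{equation}
T=\min_i n_i\beta_i,\qquad A_i=\tfrac12\beta_i(n_i-1)^2 .
\end{equation}
The optimal sample size is asymptotic to $Tv$ \cite{CZ}. The \emph{preferred type} is the one with $n_i\beta_i=T$; in a tie we take the smaller $A_i$. Its parameters are denoted by $n,\beta,A$.

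For $\ell=1$, Case II of \cite{DBS} reads $D(g\|f)<D(f\|g)/(M-1)$, up to an offset that vanishes when $s=o(cv)$. In this case
\[
A=\frac{(M-2)^2}{2D(f\|g)},
\]
while $A=0$ in Case I. For $2\le\ell\le M-2$ we have $A>0$ for all $f$ and $g$.

\section{The Sweep Policy}
\label{policy}

\subsection{The Sweep Policy}
The parameters are a type $i$, a threshold $\eta\ge\log(4M)$ and a grid $0=z_0<z_1<\cdots$ tending to infinity. Unless stated otherwise, $i$ is the preferred type and $\eta=\log(4M)$.

The selection rule runs in \emph{trials}. Let $Y_j$ be the sum, over the observations of process $j$ in the current trial, of $\log(g/f)$ if $i=1$ and of $\log(f/g)$ if $i=0$.
\begin{enumerate}
\item \emph{Screening.} Probe each process in turn until $|Y_j|\ge\eta$. Let $Q=\{j:Y_j\ge\eta\}$. Abandon the trial if $|Q|\ne n_i$.
\item \emph{Sweeps.} For $k=1,2,\dots$, go through $Q$, in increasing order for odd $k$ and in decreasing order for even $k$. Probe each member as long as $Y_j<\eta+z_k$, possibly not at all. Abandon the trial as soon as $Y_j\le0$ for some $j\in Q$.
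\end{enumerate}
An abandoned trial is followed by a new one, with all $Y_j$ reset to zero.

The stopping time $\tau_v$ is the first time at which the current trial has passed its screening and
\begin{equation}
\min_{j\in Q}Y_j\ge\eta+v .
\end{equation}
The decision is that $Q$ is the set of processes of type $i$.

We mostly use \emph{shifted grids}. Given a continuous, strictly increasing, unbounded $F:[0,\infty)\to[0,\infty)$, draw $\xi$ uniformly from $(0,1)$ once, and put $z_k=F(k-\xi)$ for $k\ge1$.

\subsection{Explanation}
The following calculation is only meant as motivation. Suppose that the grid has spacing $\Delta$ near $v$. Each sweep begins where the previous one ended, so the rule makes $(n-1)/\Delta$ switchings per unit of evidence. When the test stops, $n-1$ processes have already been taken to the next grid point, which on average lies $\Delta/2$ too far. This wastes $(n-1)\beta\Delta/2$ observations. The product of the two quantities is $A$, whatever $\Delta$ is. The lower bounds show that no rule improves on this product.

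\subsection{Example}
Take $M=5$, $\ell=1$ and Case II, and suppose that process 3 is anomalous. The screening is likely to return $Q=\{1,2,4,5\}$. The rule then visits $1,2,4,5,4,2,1,2,\dots$ and makes three switchings per sweep. If $v$ is known, one takes $z_1=v$ and stops in the first sweep, much as DBS does. If $v$ is unknown, the best grid for the Bayesian risk turns out to be quadratic:
\[
z_k=\frac sc\,D(f\|g)\,(k-\xi)^2 .
\]

\section{Performance Analysis and Comparison}
\label{analysis}

\subsection{Performance Analysis}
If $A=0$, then $n=1$. By Lemma~\ref{sweep} below, the Sweep policy with $z_k=k$ then has $E\tau_v\le Tv+O(1)$ and $EN(\tau_v)=O(1)$, so it does not need to know $c$. The first two theorems treat the remaining case. We write $a\ll a'$ for $a=o(a')$.

\begin{theorem}[Exchange Law]
\label{th1}
Let $A>0$ and $b>1$, let $w$ be positive and continuous on $[1,b]$, and let $a=a(L)$ satisfy $\log L\ll a\ll L$ as $L\to\infty$. Suppose that for each $L$ a selection rule has level-$v$ tests $\tau_v$, $L\le v\le bL$, with
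\begin{equation}
\label{excess}
E\tau_{xL}\le TxL+(w(x)+o(1))\,a\quad\text{uniformly in }x\in[1,b].
\end{equation}
Then for each $x\in[1,b]$,
\begin{equation}
\label{law}
EN(\tau_{xL})\ge\frac La\left(A\int_1^x\frac{dy}{w(y)}+o(1)\right).
\end{equation}
Conversely, a Sweep policy satisfies \eqref{excess} together with the reverse of \eqref{law}, uniformly in $x$.
\end{theorem}

\begin{IEEEproof}
The proof is in Appendix A. Its main step holds path by path. While one process raises the confidence, the other processes of its type are not probed, so their evidence must have been collected in advance. If the confidence rises by $\Delta$ during one absence, the evidence held in advance integrates to at least $\Delta^2/2$. Each switching starts only one absence.
\end{IEEEproof}

\begin{theorem}[Price of Not Knowing $c$]
\label{th2}
Let $A>0$. For $b>1$ let $\theta_b\in(0,\pi/2)$ be the solution of
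\begin{equation}
4\theta_b\tan\theta_b=\log b .
\end{equation}
(i) If $\rho=\rho(L)$ satisfies $(\log L)^2/L\ll\rho\ll L$, then
\begin{equation}
\lim_{L\to\infty}\ \inf_\phi\ \sup_{L\le v\le bL}\frac{\Reg_\phi(v,\rho)}{\sqrt{\rho v}}=\sqrt{8A}\,\sin\theta_b .
\end{equation}
(ii) For fixed $\rho>0$,
\begin{equation}
\min_\phi\ \limsup_{v\to\infty}\frac{\Reg_\phi(v,\rho)}{\sqrt{\rho v}}=\sqrt{8A}.
\end{equation}
The minimum is attained by the Sweep policy with $F(t)=\rho t^2/\beta$, whose risk is at most $c\,(Tv+\sqrt{8A\rho v}+O(1))$.
\end{theorem}

\begin{IEEEproof}
The proof is in Appendix B. Switchings already made use up part of the allowed regret. This leaves less room for extra observations, which by the exchange law forces faster switching. The resulting differential inequality can be satisfied only over a limited range of levels, and $4\theta\tan\theta$ is the logarithmic length of that range.
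\end{IEEEproof}

Rough knowledge of $v$ is thus worth little: $\sin\theta_b=1-(2\pi^2+o(1))/\log^2b$ as $b\to\infty$. A small uncertainty is already costly, since $\sin\theta_b\sim\frac12\sqrt{b-1}$ as $b\downarrow1$.

We next allow far fewer switchings. Call $(\kappa,r)\in[0,\infty)^2$ \emph{attainable} if a single selection rule has level-$v$ tests $\tau_v$, for all large $v$, with
\[
\limsup_{v\to\infty}\frac{EN(\tau_v)}{\log v}\le\kappa,\qquad \limsup_{v\to\infty}\frac{E\tau_v}{v}\le r .
\]
For $i=0,1$ define
\begin{equation}
r_i(\kappa)=\beta_i\left[1+\kappa\left(e^{(n_i-1)/\kappa}-1\right)\right],\qquad
\mathcal R_i=\{(\kappa,r):\kappa\ge0,\ r\ge r_i(\kappa)\},
\end{equation}
where $r_i(0)=\beta_i$ if $n_i=1$ and $r_i(0)=\infty$ otherwise.

\begin{theorem}[Logarithmically Many Switchings]
\label{th3}
The set of attainable pairs is the convex hull of $\mathcal R_0\cup\mathcal R_1$.
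\end{theorem}

\begin{IEEEproof}
The proof is in Appendix C. Geometric grids attain the two curves. For the converse, the absences are measured on a logarithmic scale.
\end{IEEEproof}

\begin{corollary}
\label{cor}
Let $A>0$, and let $s$ be a given function of $c$ with $s=o(cv)$ as $c\to0$. If $s=o(cv/\log v)$, some anytime rule satisfies $R_\phi(c,s)\sim R^*(c,s)$. If $\liminf s\log v/(cv)>0$, no anytime rule does.
\end{corollary}

\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\subsection{Comparison with the DBS Policy}
Let $\ell=1$ and $M\ge3$, and assume Case II. DBS attains the sample size $(1+o(1))Tv$ with bounded switching at the level for which it is tuned. By Theorem~\ref{th1}, no selection rule does this uniformly over $[L,bL]$, however close $b$ is to 1.

Theorem~\ref{th3} is explicit here. The tangent to $r_0$ at $\kappa$ meets the axis $\kappa=0$ at height $\beta_0[1+(M-2)e^{(M-2)/\kappa}]$. This equals $\beta_1$ at
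\begin{equation}
\kappa^*=(M-2)\Big/\log\frac{\beta_1-\beta_0}{(M-2)\beta_0}.
\end{equation}
The least attainable $r$ is therefore $r_0(\kappa)$ for $\kappa\ge\kappa^*$, and is linear between $(0,\beta_1)$ and $(\kappa^*,r_0(\kappa^*))$. In particular, an anytime rule with $o(\log\log(1/c))$ expected switchings cannot improve on $r=1/D(g\|f)$. It loses the whole advantage of Case II over Case I.

\subsection{Comparison with the DGF Policy}
The DGF, Chernoff and Sluggish policies are anytime rules whose switchings in Case II grow linearly in $v$ (see the discussion in \cite{DBS,LC}). For fixed $\rho$, this adds a term of order $cv$ to the risk. By Theorem~\ref{th2}, an anytime rule needs to add only $(1+o(1))\,2(M-2)\sqrt{scv/D(f\|g)}$, and the constant cannot be lowered.

\section{Numerical Results}
\label{numerical}
We evaluate the asymptotic formulas for the Poisson example of \cite{DBS}; these values are not simulations. There $M=5$, $\ell=1$ and $s=2c$, and $f$ and $g$ have means $0.4$ and $0.001$. This gives $\beta_0\approx0.501$, $\beta_1\approx2.54$, $T\approx2.00$ and $\kappa^*\approx9.7$. The optimal anytime grid is $z_k\approx4.0(k-\xi)^2$, and its regret is about $6.0\sqrt v$. The left table gives the fraction of this regret that remains when $v$ is known up to a factor $b$; the fraction does not depend on the model. The right table gives the boundary in Theorem~\ref{th3}.
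\[
\begin{array}{c|ccccc}
b&1.1&2&10&100&\infty\\\hline
\sin\theta_b&0.15&0.39&0.64&0.79&1
\end{array}
\qquad\qquad
\begin{array}{c|ccccc}
\kappa&0&5&20&50&\infty\\\hline
\text{least }r&2.54&2.40&2.12&2.05&2.00
\end{array}
\]

\section{Conclusion}
\label{conclusion}
Whenever the cheapest way to finish involves two or more processes, bounded switching and an asymptotically optimal sample size can be combined only by knowing the required confidence. We have determined the price of not knowing it, in observations, in switchings and in Bayesian risk. Our analysis assumes one probe at a time and a common pair of distributions. The exact constants for several simultaneous probes, or for heterogeneous processes, remain open.

\appendix

Throughout, $C$ denotes finite constants that may depend on $M,\ell,\pi,f,g$, and on $C_0$ and $b$ where these occur. We write $\beta_{(j)}=\beta_i$ when process $j$ has type $i$. We use Ville's inequality: a nonnegative martingale started at 1 ever reaches $e^y$ with probability at most $e^{-y}$.

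\subsection{The Proof of Theorem \ref{th1}}

\textit{1) The Lower Bound}

Fix a selection rule and run it indefinitely. The following quantities are defined in terms of the true set $H$. Let $Z_j=S_j$ for $j\in H$ and $Z_j=-S_j$ for $j\notin H$. Let $X_j(t)=\max_{0\le t'\le t}Z_j(t')\ge0$, interpolated linearly between integer times. The process probed at a real time $t>0$ is $\phi(\lceil t\rceil)$. Define
\[
U_i(t)=\min_{j\text{ of type }i}X_j(t),\qquad U=U_0+U_1,\qquad \sigma(u)=\inf\{t:U(t)\ge u\}\quad(u>0).
\]
The function $U$ is continuous and nondecreasing with $U(0)=0$, and $\lceil\sigma(u)\rceil$ is a stopping time for each fixed $H$. When $\sigma(u)<\infty$, put
\[
J(u)=\sum_j\beta_{(j)}X_j(\sigma(u)),\qquad W(u)=J(u)-Tu,\qquad \nu(u)=N(\lceil\sigma(u)\rceil).
\]
Since $J(u)\ge\sum_in_i\beta_iU_i(\sigma(u))$, we have $W\ge0$. The first lemma replaces arbitrary tests by these path quantities.

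\begin{lemma}
\label{reduction}
Fix $C_0$. Let $\Lambda$ be large, $d=5\log\Lambda$ and $d<v_0\le\Lambda$. Suppose that the rule has level-$v$ tests $\tau_v$ for $v_0\le v\le\Lambda$, with $E\tau_\Lambda\le C_0\Lambda$. Let $t^*=\lceil\Lambda^2\rceil$ and $\Omega=\{\sigma(\Lambda-d)\le t^*\}$. Then $P(\Omega^c)\le C/\Lambda$, and for all these $v$,
\begin{equation}
\label{red}
E\tau_v\ge E[J(v-d);\Omega]-C\log\Lambda,\qquad EN(\tau_v)\ge E[\nu(v-d);\Omega]-C .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix $H$ and let $u=v-d$. We begin with the usual change of measure. If $\tau_v<\sigma(u)$, there are $j\in H$ and $j'\notin H$ such that $S_j-S_{j'}\le X_j+X_{j'}<u$ at time $\tau_v$. Now $S_j-S_{j'}$ is the log-likelihood ratio of $H$ against the set $H'$ obtained by replacing $j$ with $j'$. Hence
\begin{equation}
\label{early}
P_H(\tau_v<\sigma(u))\le P_H(\delta\ne H)+e^u\sum_{H'\ne H}P_{H'}(\delta=H)\le Ce^uP_e\le C\Lambda^{-3}.
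\end{equation}
For $v=\Lambda$, this and Markov's inequality give $P(\Omega^c)\le C/\Lambda$.

Let $\tau'=\min(\lceil\sigma(u)\rceil,t^*)$. By \eqref{early},
\[
E_H\tau_v\ge E_H\tau'-C/\Lambda,\qquad E_HN(\tau_v)\ge E_HN(\tau')-C/\Lambda .
\]
On $\Omega$ we have $\tau'=\lceil\sigma(u)\rceil$, which proves the second inequality in \eqref{red}.

For the first, $\sum_j\beta_{(j)}Z_j(t)-t$ is a $P_H$-martingale, so $E_H\tau'=E_H\sum_j\beta_{(j)}Z_j(\tau')$. For each integer $t$, the process $e^{Z_j(t)-Z_j(t')}$, $t'\ge t$, is also a martingale. Ville's inequality and a union bound give
\[
P_H\big(X_j(\tau')-Z_j(\tau')\ge y\big)\le(t^*+1)e^{-y}.
\]
Thus $E_H\tau'\ge E_H\sum_j\beta_{(j)}X_j(\tau')-C\log\Lambda$. The last sum is nonnegative, and it is at least $J(u)$ on $\Omega$. Averaging over $H$ completes the proof.
\end{IEEEproof}

The next lemma is deterministic. Its second part is used for Theorem~\ref{th3}. For $\mu\ge0$ let
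\[
\gamma(\mu)=\inf\{r+\mu\kappa:(\kappa,r)\in\mathcal R_0\cup\mathcal R_1\}.
\]

\begin{lemma}
\label{path}
Let $0<u_0<u_1$ and $\mu\ge0$. On every path with $\sigma(u_1)<\infty$,
\begin{align}
\int_{u_0}^{u_1}W(u)\,du+\mu\,[\nu(u_1)-\nu(u_0)+M]&\ge2\sqrt{A\mu}\,[u_1-u_0-CW(u_1)],\label{p1}\\
\int_{u_0}^{u_1}\frac{J(u)}{u^2}\,du+\mu\,[\nu(u_1)-\nu(u_0)+M]&\ge\gamma(\mu)\log\frac{u_1}{u_0}-C.\label{p2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $B_i$ be the set of levels $u\in(0,u_1]$ such that the process probed at time $\sigma(u)$ has type $i$. During a probe of type $i$, $U_{1-i}$ is constant. Therefore
\[
m_i(u):=U_i(\sigma(u))=|B_i\cap(0,u]|,
\]
where $|\cdot|$ is Lebesgue measure. For $j$ of type $i$ let $\lambda_j(u)=X_j(\sigma(u))-m_i(u)\ge0$. Then
\begin{equation}
\label{decomp}
J=\sum_in_i\beta_im_i+\sum_j\beta_{(j)}\lambda_j,\qquad W=\sum_i(n_i\beta_i-T)m_i+\sum_j\beta_{(j)}\lambda_j .
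\end{equation}

Write $B_i'=B_i\cap(u_0,u_1]$. An \emph{absence} of process $j$ is a maximal time interval in which $j$ is not probed. To each absence of a process $j$ of type $i$ attach the set
\[
G=\{u\in B_i':\sigma(u)\text{ lies in this absence}\}.
\]
Discard the empty sets. The remaining ones, indexed by their absences, have three properties.
\begin{enumerate}
\item[(a)] Sets attached to the same process are disjoint. Each $u\in B_i'$ lies in exactly $n_i-1$ sets of type $i$, because that many processes of type $i$ are absent at time $\sigma(u)$.
\item[(b)] There are at most $\nu(u_1)-\nu(u_0)+M$ sets. Indeed, $M-1$ absences are in progress at time $\sigma(u_0)$, and each later switching starts one more.
\item[(c)] If $G$ is attached to $j$ and $u\in G$, then $\lambda_j(u)\ge|G\cap(u,\infty)|$. Indeed, for $u'\in G$ with $u'>u$ we have $X_j(\sigma(u))=X_j(\sigma(u'))\ge m_i(u')$. So $\lambda_j(u)\ge m_i(u')-m_i(u)\ge|G\cap(u,u']|$.
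\end{enumerate}

By (c), $\int_G\lambda_j\ge|G|^2/2$, and hence $\beta_i\int_G\lambda_j+\mu\ge\sqrt{2\beta_i\mu}\,|G|$. Sum over all sets and use (a), (b) and \eqref{decomp}. The left side of \eqref{p1} is then at least
\[
\sum_i\sqrt{2\beta_i\mu}\,(n_i-1)|B_i'|=\sum_i2\sqrt{A_i\mu}\,|B_i'| .
\]
A type with $n_i\beta_i=T$ has $A_i\ge A$. A type with $n_i\beta_i>T$ has $|B_i'|\le m_i(u_1)\le W(u_1)/(n_i\beta_i-T)$. Since $|B_0'|+|B_1'|=u_1-u_0$, this proves \eqref{p1}.

For \eqref{p2}, let $h(G)=\int_Gdu/u$. If $u<u'$, then $u'/u\ge\exp h(G\cap(u,u'))$. So (c) gives, with $h=h(G)$,
\[
\int_G\frac{\lambda_j(u)}{u^2}\,du\ge\iint_{u<u',\ u,u'\in G}\frac{u'}u\,\frac{du}u\,\frac{du'}{u'}\ge\iint_{0<y<y'<h}e^{y'-y}\,dy\,dy'=e^h-1-h .
\]
For $n_i\ge2$ and $h>0$, the inequality $r_i(\kappa)+\mu\kappa\ge\gamma(\mu)$ at $\kappa=(n_i-1)/h$ reads
\[
\beta_i(e^h-1-h)+\mu\ge\frac{\gamma(\mu)-n_i\beta_i}{n_i-1}\,h ,
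\]
and this also holds for $h=0$. By (a), the sum of $\beta_i\int_G\lambda_ju^{-2}du+\mu$ over the sets of type $i$ is therefore at least $(\gamma(\mu)-n_i\beta_i)h(B_i')$. The same is true for $n_i=1$, since then the sum is empty and $\gamma(\mu)\le\beta_i$. Finally,
\[
\int_{u_0}^{u_1}\frac{m_i(u)}{u^2}\,du\ge\int_{B_i'}\Big(\frac1u-\frac1{u_1}\Big)du\ge h(B_i')-1 .
\]
Add these bounds using (b), \eqref{decomp} and $h(B_0')+h(B_1')=\log(u_1/u_0)$.
\end{IEEEproof}

\begin{lemma}
\label{scaled}
Let $\log L\ll a\ll L$. Suppose that for each $L$ a selection rule has level-$v$ tests with $E\tau_v\le Tv+O(a)$, uniformly for $L\le v\le bL$. Then there are nonnegative functions $w_L,q_L$ on $[1,b]$, with $q_L$ nondecreasing, such that uniformly in $x$,
\begin{equation}
\label{s1}
w_L(x)\le\frac{E\tau_{xL}-TxL}a+o(1),\qquad q_L(x)\le\frac aL\,EN(\tau_{xL})+o(1).
\end{equation}
Moreover, for fixed $x<x'$ and $\mu>0$,
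\begin{equation}
\label{s2}
\int_x^{x'}w_L(y)\,dy+\mu\,[q_L(x')-q_L(x)]\ge2\sqrt{A\mu}\,(x'-x)-o(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Apply Lemma~\ref{reduction} with $v_0=L$ and $\Lambda=bL$, and put
\[
w_L(x)=\frac1aE[W(xL-d);\Omega],\qquad q_L(x)=\frac aLE[\nu(xL-d);\Omega].
\]
Since $T(xL-d)P(\Omega)=TxL-O(\log L)$, \eqref{red} gives \eqref{s1}. In particular, $w_L$ is uniformly bounded. Now use \eqref{p1} with $u_0=xL-d$, $u_1=x'L-d$ and $\mu a^2$ in place of $\mu$. Taking expectations on $\Omega$ and dividing by $aL$ gives \eqref{s2}, with an error $O(a/L)$.
\end{IEEEproof}

We can now prove \eqref{law}. Partition $[1,x]$ into finitely many intervals. Consider one of them, of length $\Delta$, on which $w$ has mean $\bar w$. By \eqref{excess}, \eqref{s1} and \eqref{s2} with $\mu=\bar w^2/A$, the increase of $q_L$ over it is at least $A\Delta/\bar w-o(1)$. Summing gives
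\[
\liminf_{L\to\infty}\frac aL\,EN(\tau_{xL})\ge A\sum\frac\Delta{\bar w}.
\]
Refining the partition yields \eqref{law}.

\medskip
\textit{2) Performance of the Sweep Policy}

For a fixed grid and $v>0$ let
\[
k(v)=\min\{k:z_k\ge v\},\qquad \Theta=\sum_{k\ge1}(\eta+z_k)\,e^{-(\eta+z_{k-1})/2}.
\]

\begin{lemma}
\label{sweep}
The Sweep policy of type $i$ has $P_e\le e^{-v}$ and
\begin{align}
E\tau_v&\le n_i\beta_iv+(n_i-1)\beta_i\,(z_{k(v)}-v)+C(\eta+\Theta),\label{u1}\\
EN(\tau_v)&\le(n_i-1)k(v)+C(1+\Theta).\label{u2}
\end{align}
\end{lemma}

\begin{IEEEproof}
We use two classical facts. First, let $\zeta(y)$ be the time a random walk with drift $D>0$ and finite variance needs to gain at least $y$. Then
\[
E\zeta(y)\le y/D+C,\qquad E\zeta(y)^2\le C(1+y)^2 .
\]
The first bound follows from Wald's identity and Lorden's bound on the overshoot \cite{Lorden}. The second follows from $E\zeta(1)^2<\infty$ \cite[Ch.~3]{Gut} by subadditivity. Second, by Harris's inequality, an increasing and a decreasing square-integrable function of independent variables have nonpositive covariance \cite{EPW}. It extends to infinitely many variables by martingale convergence.

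Fix $H$ and run the rule indefinitely. Call the processes of type $i$ \emph{rising} and the others \emph{falling}. Within a trial, $e^{-Y_j}$ is a martingale for rising $j$, and $e^{Y_j}$ is one for falling $j$. So after any stopping time, a given process ever moves by $y$ against its drift with probability at most $e^{-y}$.

The trials are independent and identically distributed. Call a trial \emph{good} if it is never abandoned. Every visit ends in finite time, and the sum of a falling process is bounded above. Hence in a good trial $Q$ is almost surely the set of rising processes. A trial is good unless the screening misclassifies a process or a rising process later drops by $\eta$. This has probability at most $2Me^{-\eta}\le1/2$, so the expected number of trials is at most 2.

\emph{Errors.} A wrong decision requires a falling process to reach $\eta+v$ in some trial. Thus $P_e\le2Me^{-\eta-v}\le e^{-v}$.

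\emph{Screenings.} Together they take at most $C\eta$ observations and $C$ switchings in expectation. This includes the switchings into and out of each screening.

\emph{Sweeps of abandoned trials.} In one trial, let $D_k$ be the number of observations in sweep $k$. A visit in this sweep ends when $Y_j$ leaves $(0,\eta+z_k)$, so $E_HD_k^2\le C(\eta+z_k)^2$. Suppose that sweep $k$ starts and the trial is abandoned then or later. Then a falling process has reached $\eta+z_{k-1}$, or a rising one drops by at least this amount after the sweep starts. This has probability at most $Me^{-(\eta+z_{k-1})}$. By the Cauchy--Schwarz inequality,
\[
\sum_kE_H[D_k;\text{ the trial is abandoned}]\le C\Theta .
\]
This also bounds the expected number of switchings in these sweeps. Summing over trials at most doubles the bound.

\emph{Sweeps of the good trial.} Condition on a correct screening, and let $\zeta_j(y)$ be the number of further observations that $j\in Q$ needs to gain $y$. The trial is good exactly when the walk of every member stays positive forever. That event is increasing in the increments, while $\zeta_j(y)$ is decreasing. By Harris's inequality, the mean of $\zeta_j(y)$, given the screening and given that the trial is good, is at most $\beta_iy+C$.

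Let $k=k(v)$, and let $j^*$ be the last member in the order of sweep $k$. The test has stopped once the other members have reached $\eta+z_k$ and $j^*$ has reached $\eta+v$. As $z_{k-1}<v$, process $j^*$ receives at most $\zeta_{j^*}(v)$ observations in the sweeps up to then. Each other member receives at most $\zeta_j(z_k)$. The prescribed order of the first $k$ sweeps contains $(n_i-1)k$ switchings, and skipped visits cannot increase this number.

Adding the contributions proves \eqref{u1} and \eqref{u2}.
\end{IEEEproof}

For a shifted grid we apply the lemma conditionally on $\xi$. If $v=F(t)>0$, then $k(v)=\lceil t+\xi\rceil$, and $k(v)-\xi-t$ is uniform on $(0,1)$. Hence
\begin{equation}
\label{shift}
k(v)\le t+2,\qquad Ez_{k(v)}=\int_0^1F(t+y)\,dy .
\end{equation}

To finish the proof of Theorem~\ref{th1}, extend $w$ by the constant $w(b)$ to the right of $b$. Take $\eta=2\log L$, and define $F$ by
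\[
F^{-1}(xL)=\frac{A}{n-1}\cdot\frac La\int_1^x\frac{dy}{w(y)},\qquad x\ge1 .
\]
Thus $F(0)=L$ and $F'=(n-1)\,a\,w(F/L)/A$. For large $L$ we have $L\le z_1\le2L$, and $z_{k-1}+1\le z_k\le2z_{k-1}$ for $k\ge2$. So $\Theta=O(1)$ uniformly in $\xi$. Since $a\ll L$ and $w$ is uniformly continuous, \eqref{shift} gives, uniformly in $x\in[1,b]$,
\[
(n-1)\beta\,E[z_{k(xL)}-xL]=\frac{(n-1)^2\beta}{2A}\,(w(x)+o(1))\,a=(w(x)+o(1))\,a .
\]
As $\eta\ll a$, \eqref{u1} yields \eqref{excess}. As $1\ll L/a$, \eqref{u2} and \eqref{shift} yield the reverse of \eqref{law}. \hfill$\blacksquare$

\subsection{The Proof of Theorem \ref{th2}}

\textit{1) The Risk When $c$ Is Known}

For large $v$ and all $\rho\ge0$,
\begin{equation}
\label{oracle}
Tv-C\log v\le R^*(c,\rho c)/c\le Tv+C(\log v+\rho).
\end{equation}
The upper bound is Lemma~\ref{sweep} with $\eta=2\log v$ and $z_k=kv$. For the lower bound, consider a policy with risk at most $cTv$. Its test is a level-$v$ test with $E\tau\le Tv$. Apply Lemma~\ref{reduction} with $v_0=\Lambda=v$, and use $J(u)\ge Tu$.

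\medskip
\textit{2) The Lower Bound in (i)}

Put $a=\sqrt{\rho L}$. Then $\log L\ll a\ll L$ and $\rho\ll a$. By \eqref{oracle}, $R^*/c=Tv+o(a)$ uniformly on $[L,bL]$.

For $K=\sqrt{8A}\sin\theta$ with $0<\theta<\pi/2$, define
\[
\Phi(V)=\int_0^V\frac{2(K-y)}{2A-y(K-y)}\,dy,\qquad0\le V\le K .
\]
The denominator equals $(y-K/2)^2+2A\cos^2\theta$, so $\Phi$ is strictly increasing. By symmetry about $K/2$,
\begin{equation}
\label{phi}
\Phi(K)=K\int_0^K\frac{dy}{(y-K/2)^2+2A\cos^2\theta}=4\theta\tan\theta .
\end{equation}

Suppose that along a sequence $L\to\infty$ there are rules with $\Reg_\phi(v,\rho)\le K\sqrt{\rho v}$ on $[L,bL]$. We show that $\theta\ge\theta_b$. These rules have tests with
\[
P_e/c+E\tau_{xL}+\rho EN(\tau_{xL})\le TxL+(K\sqrt x+o(1))\,a,\qquad c=e^{-xL},
\]
uniformly in $x$. For large $L$ these are level-$xL$ tests, so Lemma~\ref{scaled} applies. Since $\rho/a=a/L$, \eqref{s1} gives
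\[
w_L(x)+q_L(x)\le K\sqrt x+o(1)\quad\text{uniformly in }x.
\]
By Helly's selection theorem, along a subsequence $q_L$ converges pointwise to a nondecreasing $q$ with $0\le q(x)\le K\sqrt x$. From \eqref{s2} and bounded convergence,
\[
\int_x^{x'}\big(K\sqrt y-q(y)\big)dy+\mu\,[q(x')-q(x)]\ge2\sqrt{A\mu}\,(x'-x)
\]
for all $x<x'$ and $\mu>0$. Wherever $q$ is differentiable, it follows that $K\sqrt x-q(x)+\mu q'(x)\ge2\sqrt{A\mu}$ for all $\mu>0$. Therefore
\begin{equation}
\label{ode}
\big(K\sqrt x-q(x)\big)\,q'(x)\ge A\quad\text{for almost every }x .
\end{equation}

Let $V(x)=q(x)/\sqrt x\in[0,K]$. By \eqref{ode}, almost everywhere $V<K$ and
\begin{equation}
\label{odeV}
xV'(x)\ge\frac A{K-V}-\frac V2=\frac1{\Phi'(V)}>0 .
\end{equation}
The singular part of $dV$ is $x^{-1/2}$ times that of $dq$, and so is nonnegative. Hence $V$ is nondecreasing. So is $\Phi(V(x))$, and its derivative is at least $1/x$ almost everywhere. The increase of a nondecreasing function is at least the integral of its derivative. Thus $\log b\le\Phi(K)$, and \eqref{phi} gives $\theta\ge\theta_b$.

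\medskip
\textit{3) The Upper Bound in (i)}

Let $\theta_b<\theta<\pi/2$, so that $\Phi(K)>\log b$. On $[1,b]$ define
\[
V(x)=\Phi^{-1}(\log x)<K,\qquad q(x)=V(x)\sqrt x,\qquad w(x)=K\sqrt x-q(x).
\]
The function $w$ is positive and continuous. Equality holds in \eqref{odeV}, and hence in \eqref{ode}. As $q(1)=0$, we get $q(x)=A\int_1^xdy/w(y)$. By Theorem~\ref{th1}, a Sweep policy has regret at most
\[
(w(x)+q(x)+o(1))\,a=(K+o(1))\sqrt{\rho xL}
\]
at $v=xL$, uniformly in $x$. Letting $\theta\downarrow\theta_b$ proves (i).

\medskip
\textit{4) Proof of (ii)}

By (i), the upper limit for any fixed rule is at least $\sqrt{8A}\sin\theta_b$ for every $b$. It is therefore at least $\sqrt{8A}$.

Now take $F(t)=\rho t^2/\beta$. Then $\Theta$ is bounded uniformly in $\xi$. With $t=\sqrt{\beta v/\rho}$, \eqref{shift} gives $E[z_{k(v)}-v]=(\rho/\beta)(t+1/3)$. By Lemma~\ref{sweep}, the risk divided by $c$ is at most
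\[
Tv+2(n-1)\rho t+O(1)=Tv+\sqrt{8A\rho v}+O(1).
\]
Together with \eqref{oracle}, this proves (ii). \hfill$\blacksquare$

\subsection{The Proof of Theorem \ref{th3}}

Let $(\kappa,r)$ be attainable, and fix $\varepsilon\in(0,1)$ and $\mu\ge0$. Apply Lemma~\ref{reduction} with $v_0=\Lambda^\varepsilon$, and put $u_0=v_0-d$ and $u_1=\Lambda-d$. As $\Lambda\to\infty$, uniformly for $u_0\le u\le u_1$,
\[
E[J(u);\Omega]\le(r+o(1))\,u,\qquad E[\nu(u_1);\Omega]\le(\kappa+o(1))\log\Lambda .
\]
Take expectations of \eqref{p2} on $\Omega$ and divide by $\log\Lambda$. In the limit, $(1-\varepsilon)r+\mu\kappa\ge(1-\varepsilon)\gamma(\mu)$. Hence
\begin{equation}
\label{support}
r+\mu\kappa\ge\gamma(\mu)\quad\text{for all }\mu\ge0 .
\end{equation}
Each $r_i$ is convex and nonincreasing. So $\mathcal R_0$ and $\mathcal R_1$ are closed convex sets with the same recession cone $[0,\infty)^2$. The convex hull of such sets is closed and has that recession cone \cite[Cor.~9.8.1]{Rock}. It is therefore the intersection of the half-plane $\kappa\ge0$ with the half-planes \eqref{support}, and it contains $(\kappa,r)$.

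Conversely, let $n_i\ge2$ and $\kappa>0$. Use the Sweep policy of type $i$ with $F(t)=e^{ht}$, where $h=(n_i-1)/\kappa$. Then $\Theta$ is bounded uniformly in $\xi$, and $Ez_{k(v)}=v(e^h-1)/h$ for $v\ge1$. Lemma~\ref{sweep} and \eqref{shift} give
\[
E\tau_v\le r_i(\kappa)\,v+O(1),\qquad EN(\tau_v)\le\kappa\log v+O(1).
\]
If $n_i=1$, the grid $z_k=k$ attains $(0,\beta_i)$. Convex combinations are attained by using the seed to choose between two such policies. \hfill$\blacksquare$

\subsection{The Proof of Corollary \ref{cor}}

Write $\rho(v)=s/c$. By \eqref{oracle}, $R^*\sim cTv$.

Suppose first that $\rho(v)=o(v/\log v)$. The function
\[
\omega(z)=\min\Big\{\sqrt z,\ \inf_{v\ge z}\sqrt{v/(\rho(v)\log v)}\Big\}
\]
is nondecreasing and tends to infinity. Choose $z_1\ge2$ with $\omega(z_1)\ge1$, and let $z_{k+1}=z_k(1+1/\omega(z_k))$. Then $z_k+1\le z_{k+1}\le2z_k$, so $\Theta<\infty$. Also $z_{k(v)}=(1+o(1))v$ and $k(v)\le2+2\omega(v)\log v$, whence $\rho(v)k(v)=o(v)$. By Lemma~\ref{sweep}, the risk is at most $(1+o(1))cTv$.

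Suppose now that $\liminf\rho(v)\log v/v>0$ and that $R_\phi\sim cTv$. Then $\phi$ has level-$v$ tests with $E\tau_v\le(T+o(1))v$ and $EN(\tau_v)=O(\log v)$. So $(\kappa,T)$ is attainable for some finite $\kappa$. However, $r_i(\kappa')>n_i\beta_i\ge T$ for every finite $\kappa'$ if $n_i\ge2$. If $n_i=1$, then $r_i=\beta_i>T$, because $A>0$. Every point of the convex hull in Theorem~\ref{th3} thus has $r>T$, a contradiction. \hfill$\blacksquare$

\end{document}
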